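# The computational cost of depth: Exponential statistical-query lower bounds for random multi-layer perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random multi-layer perceptron can be learnt from polynomially many examples if computing time is free. We show that, for statistical-query algorithms, depth pushes the cost close to that of an exhaustive search. Inputs and inner weights are Gaussian, widths are proportional to the input dimension $d$, and the activation is odd with normalised variance.

$(i)$ For tanh and similar sigmoids at depth $C\ln d\le L\le d$, beating a constant predictor requires $e^{cP}$ queries of tolerance $e^{-cL}$, where $P\asymp Ld^2$ is the number of weights. This holds for classification and for noisy regression. Earlier bounds for random networks were of order $e^{cL}$.

$(ii)$ For Lipschitz activations with no linear Hermite component, and binary labels, a *constant* depth $O(K/\varepsilon)$ forces $\exp(d^{2-\varepsilon})$ queries of tolerance $d^{-K}$.

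Both bounds hold even if the learner is given every layer but the first. For regression in that case, $(i)$ is optimal up to the constant $c$. For binary labels we also prove the corresponding bounds against low-degree tests.

## I. Introduction

The teacher-student scenario separates two costs of learning: the data needed to determine a target, and the computation needed to find it. For random multi-layer perceptrons (MLPs) of proportional width, statistical physics now gives precise predictions for the first cost [1]. Much less is known about the second. This paper bounds it from below in two standard models of computation.

### A. A gap in the hardness landscape

**(1) Designed targets.** Learning networks with two hidden layers under Gaussian inputs is hard in the worst case [2, 3]. It remains hard after a small random perturbation of the weights [4]. These targets encode cryptographic problems, and [4] asks what happens for fully random ones.

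**(2) Random targets, upper bounds.** At fixed depth and fixed accuracy, random networks can be learnt in polynomial time by polynomial regression [5]. The exponent of the sample size in that guarantee grows rapidly with depth.

**(3) Random targets, lower bounds.** Das, Gollapudi, Kumar and Panigrahy [6] proved a statistical-query bound exponential in the depth for sign activations. Agarwal, Awasthi and Kale [7] obtained $e^{\Omega(L)}$ queries for general activations with normalised layers. These are the closest earlier results we know of. They give only a polynomial bound at logarithmic depth, and a constant at constant depth.

**(4) Learning near interpolation.** Barbier, Camilli, Nguyen, Pastore and Skerk [1] predict that a Bayes-optimal student recovers the teacher's features from $\Theta(d^2)$ examples. Their formula for arbitrary depth concerns activations whose Hermite expansion starts at degree three. They also ask whether algorithms can reach this performance. For one hidden layer and discrete readouts, their experiments suggest a time $e^{cd}$, the scale of a search for a single neuron. Two hidden layers appear much harder in their simulations.

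Between guessing one neuron and guessing all the weights lies the range from $e^{d}$ to $e^{d^2}$ and beyond. We place deep random networks at its upper end.

### B. Main contributions and setting

**Q1:** *How many statistical queries does it take to learn a random deep MLP?*

For sigmoids of at least logarithmic depth, the number is exponential in the total number of weights (Result 2).

**Q2:** *Can a constant depth already make the cost far larger than $e^{d}$?*

It can, for binary labels and the odd Lipschitz members of the class for which [1] treats arbitrary depth.

Both answers follow from one inequality (Result 1). It bounds the probability that the first layer makes a typical network correlate with a prescribed function.

*Teacher-student set-up.* Let $k_0=d$ and $d/\Gamma\le k_l\le\Gamma d$ for a fixed $\Gamma\ge1$. For $x\sim\mathcal N(0,I_d)$, set $z^{(0)}=x$ and
$$h^{(l)}=\frac{W^{(l)}z^{(l-1)}}{\sqrt{k_{l-1}}},\qquad z^{(l)}=\sigma(h^{(l)}),\qquad F(x)=\frac{v^\intercal z^{(L)}}{\sqrt{k_L}}.$$
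The matrices $\theta=(W^{(l)})_{l\le L}$ have i.i.d. $\mathcal N(0,1)$ entries, $P=\sum_l k_lk_{l-1}$ in total. We write $\theta_{\ge2}$ for all of them but the first. The readout $v$ is an arbitrary fixed vector, so independent random readouts are covered by conditioning.

In *classification*, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\varphi(F(x))$ for an odd function $\varphi$, for instance the sign. In *regression*, $y=F(x)+\sqrt\Delta\,Z$ with $Z$ standard Gaussian, $\Delta>0$ fixed, and $\|v\|\le d$.

The activation is always odd and Lipschitz, with $\mathbb E\,\sigma(g)^2=1$ for $g\sim\mathcal N(0,1)$. Let $\mu_1=\mathbb E\,g\sigma(g)$. We consider two regimes, each with a tolerance $\tau$ and an exponent $T$.

**$(H_1)$ Sigmoids.** The activation is bounded, $C^1$ and concave on $[0,\infty)$, with $\sigma'(t)\ge e^{-B(1+t^2)}$ for some $B$. The depth satisfies $C\ln d\le L\le d$, and
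$$\tau=e^{-cL},\qquad T=cP .$$
Here $c,C>0$ are suitable constants depending only on $\sigma$ and $\Gamma$. The normalised $\tanh(2t)$ of [1] is an example.

**$(H_2)$ No linear component.** Here $\mu_1=0$. Given $K\ge1$ and $\varepsilon\in(0,1)$, the depth is any fixed $L\ge CK/\varepsilon$, with $C$ an absolute constant, and
$$\tau=d^{-K},\qquad T=d^{2-\varepsilon}.$$
An example is $\tanh(2t)$ with its linear Hermite component removed and then normalised, which [1] uses for three or more layers.

All statements are for $d$ large enough.

### C. Gram dynamics and random restrictions combined

The Gram matrix of finitely many inputs evolves through the layers as a Markov chain. Its mean dynamics separates nearby inputs and drives the matrix towards the identity [7, 8, 9]. This picture controls about $d$ inputs at a time, so it gives probabilities with an exponent of order $d$ per layer. We need a further factor $d$.

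To gain it, we restrict the network to a low-dimensional subspace of inputs. The Gram dynamics shows that, as the first layer varies, these restrictions form a code with nearly orthogonal words. A function correlated with the whole network must correlate with many restrictions. The first layer acts almost independently on about $d$ of them, so their costs add up.

Restriction to lines and the Johnson bound are ideas borrowed from list decoding [10]. The passage from correlation bounds to statistical queries [11, 12] and to low-degree tests [13, 14] is standard.

### D. Organisation of the paper

- Section II states the results.
- Section III deduces the algorithmic bounds from Result 1.
- Section IV proves Result 1 from a proposition on products of outputs.
- Section V discusses limitations.

The appendices, placed after the references, prove that proposition.

## II. Main results: hardness of the MLP

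Let $\varphi$ be a measurable map from $\mathbb R$ to the unit ball of a separable Hilbert space $\mathcal H$. Under $(H_2)$ we require $\varphi$ to be odd. The main example is $\mathcal H=\mathbb R$ and $\varphi=\operatorname{sign}$.

Let $\bar F$ be the output obtained when the pre-activation of a certain hidden layer, specified in the appendices, is replaced by a standard Gaussian vector. Its law is symmetric and depends only on $\theta_{\ge2}$. Put $\bar\varphi=\mathbb E[\varphi(\bar F)\mid\theta_{\ge2}]$, which vanishes for odd $\varphi$.

**Result 1 (Correlation with a prescribed function).** *Assume $(H_1)$, or $(H_2)$ with $\varphi$ odd. There is a set $\mathcal G$ of weights with $\mathbb P(\mathcal G)\ge1-\tau$ such that, for every $\theta_{\ge2}$ and every measurable $\psi$ from $\mathbb R^d$ to the unit ball of $\mathcal H$,*
$$\mathbb P_{W^{(1)}}\Big(\theta\in\mathcal G,\ \ \big|\mathbb E_x\langle\varphi(F(x))-\bar\varphi,\psi(x)\rangle\big|>\tau\Big)\le e^{-T}.$$

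A statistical-query algorithm [11] adaptively chooses functions $\psi(x,y)\in[-1,1]$. An oracle of tolerance $\tau$ returns $\mathbb E\,\psi(x,y)$ up to an error $\tau$. The algorithm may be randomised, and its computations between queries are unrestricted.

**Result 2 (Statistical queries).** *Consider classification under $(H_1)$ or $(H_2)$, or regression under $(H_1)$. There is an oracle of tolerance $\tau$ with the following property. Fix a loss $\mathcal C$ with values in $[0,1]$, and an algorithm that knows $\theta_{\ge2}$ and $v$ and makes at most $e^{T/2}$ queries. With probability at least $1-2\tau$, its output $\hat y$ satisfies*
$$\mathbb E_{x,y}\,\mathcal C(y,\hat y(x))\ \ge\ \inf_t\,\mathbb E_{x,y}\,\mathcal C(y,t)-3\tau .$$

The next result concerns an actual training set of $n$ examples with binary labels. Let $\mathsf P$ be its law when the teacher is conditioned on $\mathcal G$. This conditioning changes the law by at most $\tau$ in total variation. Let $\mathsf Q$ be the law with labels replaced by independent fair signs.

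**Result 3 (Low-degree tests).** *Consider classification under $(H_1)$ or $(H_2)$. Let $1\le D\le n\le1/\tau$ satisfy $D\ln(en/D)\le T/2$. Let $S$ be a polynomial of degree at most $D$ in the labels, whose coefficients are arbitrary square-integrable functions of all the inputs. Then*
$$(\mathbb E_{\mathsf P}S-\mathbb E_{\mathsf Q}S)^2\le\big(2n\tau+2e^{-T/2}\big)\operatorname{Var}_{\mathsf Q}S .$$

For example, fix any polynomial sample size. A tanh teacher whose depth is a large enough multiple of $\ln d$ then looks like random labels to all tests of degree up to a constant times $P/\ln d$.

**Remark 1 (Exhaustive search).** Suppose $\|v\|\le d$. With high probability all weight matrices have norm $O(\sqrt d)$. Moving every weight by at most $\rho\le1/d$ then changes $F$ by at most $C^Ld^2\rho$ in $L^2$. Hence a grid of $\exp(O(P(L+\ln d)))$ networks contains one within $1/d$ of the teacher.

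In regression with a bounded Lipschitz loss, one query per grid point reaches the teacher's risk up to $o(1)$. Minimising the empirical risk over the grid reaches it to any fixed accuracy from $O(P(L+\ln d))$ examples.

If only the first layer is unknown, the grid has $\exp(O(d^2(L+\ln d)))$ points, which is $e^{O(P)}$ under $(H_1)$. In that setting the exponent in Result 2 is optimal up to a constant.

**Remark 2 (No compression).** Apply Result 1 to each member of a list of $e^{T/2}$ functions. With probability at least $1-2\tau$, none of them has correlation above $\tau$ with $\operatorname{sign}F$. This covers all classifiers, of any architecture, that can be stored in $T/2$ bits.

## III. From correlations to algorithms

*Proof of Result 2.* Let $\bar y$ be a label generated from $\bar F$, independently of $x$. We first show that, given $\theta_{\ge2}$, a fixed query satisfies
$$|\mathbb E\,\psi(x,y)-\mathbb E\,\psi(x,\bar y)|\le\tau \tag{1}$$
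on $\mathcal G$, outside a set of first layers of probability $e^{-T}$.

For classification, write $\psi=\psi_0(x)+y\psi_1(x)$ and apply Result 1 to $\psi_1$.

For regression, take $\mathcal H=L^2(\mathbb R)$ and let $\varphi(t)$ be the $\mathcal N(t,\Delta)$ density divided by its $L^2$ norm. Both $|F|$ and $|\bar F|$ are at most $\|\sigma\|_\infty d$. We may therefore restrict the query to $|y|\le(\|\sigma\|_\infty+1)d$, at a cost $e^{-\Omega(d^2)}$. The restricted query has norm $O(\sqrt d)$ in $\mathcal H$. Result 1 then gives (1) after decreasing $c$ and increasing $C$ in $(H_1)$.

The oracle answers $\mathbb E\,\psi(x,\bar y)$ whenever this is valid, and gives the true value otherwise. Fix $\theta_{\ge2}$ and the algorithm's random choices. The queries and the predictor $\hat y$ generated by the answers $\mathbb E\,\psi(x,\bar y)$ do not depend on $W^{(1)}$.

Add the two queries $\mathcal C(y,\hat y(x))$ and $\mathcal C(y,t_*)$, where $t_*$ is a constant that is $\tau$-optimal for $\bar y$. All these queries satisfy (1), except with probability $\tau+(e^{T/2}+2)e^{-T}\le2\tau$. In that case the algorithm does output $\hat y$. Since $\bar y$ is independent of $x$,
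$$\mathbb E\,\mathcal C(y,\hat y)\ge\mathbb E\,\mathcal C(\bar y,\hat y)-\tau\ge\mathbb E\,\mathcal C(\bar y,t_*)-2\tau\ge\mathbb E\,\mathcal C(y,t_*)-3\tau.\qquad\square$$

*Proof of Result 3.* The likelihood ratio is $\mathbb E_\theta\prod_{\mu\le n}\big(1+y_\mu\varphi(F_\theta(x_\mu))\big)$, with $\theta$ conditioned on $\mathcal G$. Its component of degree $j$ in the labels has squared norm $\binom nj\mathbb E\chi^j$ in $L^2(\mathsf Q)$. Here $\chi=\mathbb E_x\varphi(F_\theta(x))\varphi(F_{\theta'}(x))$ for two independent conditioned teachers.

Result 1 with $\psi=\varphi\circ F_{\theta'}$ gives $\mathbb E|\chi|^j\le\tau^j+2e^{-T}$. The sum of the squared norms over $1\le j\le D$ is thus at most $e^{n\tau}-1+2(en/D)^De^{-T}$. The Cauchy–Schwarz inequality concludes. $\square$

## IV. Proof of the correlation bound

We prove Result 1 with $\mathbb P(\mathcal G)\ge1-3\tau$ and threshold $8\tau$. The stated version follows by halving $c$ or doubling $K$. Put $\lambda=\ln(1/\tau)$. Under $(H_1)$ we take $\lambda=L/C_3$ for a large constant $C_3$, and $C\ge C_3$. In both regimes $\tau\le1/d$.

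### A. Fingerprints

Let $M=\lceil\tau^{-17}\rceil$. We choose unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^m$, an even integer $r\le d$, and a number $\eta$ as follows.

- Under $(H_1)$, take $\eta=1/2$, $m=2$ and $\omega_j=(\cos\frac{\pi j}M,\sin\frac{\pi j}M)$. Take $r=2\lfloor c_1d\rfloor$ for a small constant $c_1$.
- Under $(H_2)$, take $\eta=d^{-\varepsilon/20}$, $m=\lceil\eta^{-3}\rceil$ and $r=2\lfloor\eta^3d\rfloor$. Take vectors with $|\omega_i\cdot\omega_j|\le\eta$ for $i\ne j$. They exist because a random choice fails with probability at most $2M^2e^{-m\eta^2/2}\to0$.

Call a radius $R$ *regular* if $|R^2/d-1|\le\eta$. The norm of $x$ is regular except with probability $\tau$.

For $H\in\mathbb R^{k_1\times m}$, feed $RH\omega_j/\sqrt d$ to the network as its first pre-activation. Write $h_j(H)$ for the resulting pre-activation at layer $l_1+1$, where $l_1$ is given by the next proposition.

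**Proposition 1.** *There are a layer $1\le l_1<L$ and a map $\tilde\Phi:\mathbb R^{k_{l_1+1}}\to\mathcal H$ with $\|\tilde\Phi\|\le2$, depending only on the weights above layer $l_1+1$, such that the following hold.*

*(a) $\mathbb E_{\theta,x}\|\varphi(F(x))-\bar\varphi-\tilde\Phi(h^{(l_1+1)}(x))\|\le\tau^2$.*

*(b) Let $R$ be regular, and let $H,H'$ be independent standard Gaussian matrices. If at least $r/2$ of the indices $j_1,\dots,j_r$ occur exactly once, then*
$$\Big|\mathbb E_{\theta_{\ge2},H,H'}\prod_{a\le r}\big\langle\tilde\Phi(h_{j_a}(H)),\tilde\Phi(h_{j_a}(H'))\big\rangle\Big|\le2\cdot4^r\tau^{4r}.$$

This is proved in App. B under $(H_1)$ and in App. C under $(H_2)$.

Equip $\mathcal H^M$ with the inner product averaged over $j$. The *fingerprint* of $H$ is $\Xi_R(H)=(\tilde\Phi(h_j(H)))_{j\le M}$, which has norm at most $2$. Given $\theta_{\ge2}$, let
$$p(R)=\mathbb P_{H,H'}\big(|\langle\Xi_R(H),\Xi_R(H')\rangle|>\tau^2/2\big).$$

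Expand the $r$-th moment of this inner product over $r$ uniform indices. If fewer than $r/2$ of them occur exactly once, then at least $r/4$ repeat an earlier index. This has probability at most $2^r(r/M)^{r/4}\le2^r\tau^{4r}$. By (b), the moment is at most $3\cdot8^r\tau^{4r}$. Markov's inequality gives, for regular $R$,
$$\mathbb E_{\theta_{\ge2}}\,p(R)\le3(16\tau^2)^r\le\tau^r .$$

Put $b_0=\sqrt\Gamma+2$, and let $R$ have the law of $\|x\|$. Define $\mathcal G$ by three conditions:

1. $\|W^{(1)}\|\le b_0\sqrt d$;
2. $\mathbb E_x\|\varphi(F(x))-\bar\varphi-\tilde\Phi(h^{(l_1+1)}(x))\|\le\tau$;
3. $\mathbb E_R[\,p(R)\,\mathbf 1(R\text{ regular})]\le\tau^{r-1}$.

Each fails with probability at most $\tau$, by [15], by (a), and by the last display respectively.

Fix $\theta_{\ge2}$ satisfying condition 3, since otherwise there is nothing to prove. Call $R$ *good* if it is regular and $p(R)\le\tau^{r-2}$. Then $R$ is good except with probability $2\tau$.

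Let $R$ be good and $w\in\mathcal H^M$ with $\|w\|\le1$. Let $\kappa$ be the Gaussian measure of the set $A=\{H:\langle\Xi_R(H),w\rangle>\tau\}$. Then
$$\tau^2\kappa^2\le\|\mathbb E_H\,\Xi_R(H)\mathbf 1_A\|^2\le\tau^2\kappa^2/2+4p(R).$$
Applying this to $w$ and to $-w$ yields
$$\mathbb P_H\big(|\langle\Xi_R(H),w\rangle|>\tau\big)\le6\sqrt{p(R)}/\tau\le e^{-\ell},\qquad \ell:=r\lambda/4. \tag{2}$$

### B. Adding the costs of many restrictions

A *probe* is a pair $\pi=(R,E)$, where $E$ is a uniform $d\times m$ matrix with orthonormal columns, independent of $R$. Each vector $RE\omega_j$ is standard Gaussian. With $\psi_\pi=(\psi(RE\omega_j))_{j\le M}$, we therefore have
$$\mathbb E_x\big\langle\tilde\Phi(h^{(l_1+1)}(x)),\psi(x)\big\rangle=\mathbb E_\pi\big\langle\Xi_R(W^{(1)}E),\psi_\pi\big\rangle .$$

Let $B_\pi=\{H:|\langle\Xi_R(H),\psi_\pi\rangle|>\tau\}$ for good $R$, and $B_\pi=\emptyset$ otherwise. By (2), each $B_\pi$ has Gaussian measure at most $e^{-\ell}$.

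Write $W=W^{(1)}$. On $\mathcal G$, the correlation in Result 1 is at most $6\tau+2\,\mathbb P_\pi(WE\in B_\pi)$ in absolute value. It remains to bound the probability of
$$\mathcal W=\{W:\ \|W\|\le b_0\sqrt d,\ \ \mathbb P_\pi(WE\in B_\pi)\ge\tau\}.$$

Set
$$\beta=\min\Big\{\frac12,\frac{\ell}{2(\Gamma+b_0^2)md}\Big\},\qquad N=\Big\lfloor\frac{\beta d}{100m}\Big\rfloor .$$
Under $(H_1)$, $\beta=1/2$ and $N\asymp d$. Under $(H_2)$, $\beta\gtrsim\eta^6$ and $N\gtrsim\eta^9d$.

Draw independent probes $\pi_1,\dots,\pi_N$. Let $\Pi_j$ be the projector onto the span of the columns of $E_1,\dots,E_{j-1}$. We estimate in two ways the probability of the event
$$\|W\|\le b_0\sqrt d,\qquad \|\Pi_jE_j\|^2\le\beta\ \text{ and }\ WE_j\in B_{\pi_j}\ \text{ for all }j\le N. \tag{3}$$

*Fixing $W$.* Write $E_j=X(X^\intercal X)^{-1/2}$ with $X$ standard Gaussian. Both $m$ and the rank of $\Pi_j$ are at most $\beta d/100$. By the Gaussian singular value bounds [15], we have $\|\Pi_jX\|\le0.3\sqrt{\beta d}$ and $s_{\min}(X)\ge0.8\sqrt d$, except with probability $2e^{-\beta d/200}\le\tau/2$.

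So for $W\in\mathcal W$, each probe meets its two conditions with probability at least $\tau/2$, given the earlier probes. The probability of (3) is at least $(\tau/2)^N\mathbb P(\mathcal W)$.

*Fixing the probes.* Suppose that $\|\Pi_jE_j\|^2\le\beta$ for all $j$. Condition on $W\Pi_j$, which determines $WE_1,\dots,WE_{j-1}$, and assume $\|W\Pi_j\|\le b_0\sqrt d$.

The rows of $WE_j$ are then independent Gaussians with a common covariance between $(1-\beta)I$ and $I$. Their means have total squared norm $\|W\Pi_jE_j\|_F^2\le b_0^2\beta md$.

In one dimension, the likelihood ratio of $\mathcal N(a,1-b)$ with respect to $\mathcal N(0,1)$ has second moment $(1-b^2)^{-1/2}e^{a^2/(1+b)}$. This is at most $e^{b+a^2}$ for $0\le b\le1/2$. Diagonalising the covariance, the second moment for $WE_j$ is at most $e^{(\Gamma+b_0^2)\beta md}\le e^{\ell/2}$.

By Cauchy–Schwarz, the conditional probability that $WE_j\in B_{\pi_j}$ is at most $e^{-\ell/4}$. Hence (3) has probability at most $e^{-N\ell/4}$.

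Comparing the two estimates,
$$\mathbb P(\mathcal W)\le(2e^{-\ell/4}/\tau)^N\le e^{-N\ell/8}.$$
Under $(H_1)$, $N\ell\asymp Ld^2\asymp P$. Under $(H_2)$, $N\ell\gtrsim\eta^{12}d^2\gg d^{2-\varepsilon}$. This proves Result 1. $\square$

## V. Conclusion and perspectives

In the two regimes studied here, statistical-query algorithms cannot learn a random MLP one neuron at a time. They pay for almost the whole first layer before obtaining any predictive advantage, even when the remaining layers are known. The observation in [1] that deeper targets need more data thus has a much stronger computational counterpart.

The results have three limitations.

- They concern statistical queries and low-degree tests, not all algorithms. In particular, they are not mixing-time bounds for Monte Carlo samplers.
- The constant depth in $(H_2)$ is large, so the two- and three-layer experiments of [1] are not covered.
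- At constant depth we control only odd functions of the output. We expect this to be necessary, because $y^2$ is sensitive to the norms of the hidden layers, but we have not proved it.

When all layers are unknown, a factor $L$ also remains under $(H_1)$ between our exponent and that of exhaustive search.

## Appendix A: Notations, pre-requisites and auxiliary results

Constants $c,C$ may change from line to line. They depend on $\sigma$ and $\Gamma$, and in App. C also on $L$, $K$ and $\varepsilon$. For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the largest absolute entry.

Besides textbook concentration inequalities, we use two published facts.

- **[15]** For a $p\times q$ standard Gaussian matrix, $s_{\max}\le\sqrt p+\sqrt q+t$. If $p\ge q$, also $s_{\min}\ge\sqrt p-\sqrt q-t$. Each bound fails with probability at most $e^{-t^2/2}$.
- **[16]** Let $Y_1,\dots,Y_s$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $2I$. Then $\mathbb E\prod_af_a(Y_a)\le\prod_a(\mathbb Ef_a(Y_a)^2)^{1/2}$ for all $f_a\ge0$.

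*The Gram chain.* For $s$ inputs, let $G^{(l)}_{ab}=z_a^{(l)}\cdot z_b^{(l)}/k_l$. Given the first $l$ layers, the rows of the matrix $(h_a^{(l+1)})_{a\le s}$ are i.i.d. $\mathcal N(0,G^{(l)})$. So $G^{(l)}$ is a Markov chain, with step
$$G^+=\frac1k\sum_{i\le k}\sigma(G^{1/2}g_i)\,\sigma(G^{1/2}g_i)^\intercal,\qquad g_i\sim\mathcal N(0,I_s)\ \text{i.i.d.}$$
It can be started from any positive semidefinite matrix.

Write $\mathcal K(G)=\mathbb E\,G^+$, $q_a=G_{aa}$ and $\varrho_{ab}=G_{ab}/\sqrt{q_aq_b}$. Let $V(q)=\mathbb E\,\sigma(\sqrt q g)^2$ and $\mu_j(q)=\mathbb E\,\mathrm{He}_j(g)\sigma(\sqrt qg)$.

**Lemma 1 (One layer).**

*(i) If $0<\zeta\le1$ and $s\le c\zeta^2d$, then $\|G^+-\mathcal K(G)\|\le\zeta\|G\|$ except with probability $2e^{-c\zeta^2d}$. If $s\le d$ and $t\ge0$, then $\|G^+\|\le C(1+t)\|G\|$ except with probability $e^{-d(1+t)}$.*

*(ii) If $|G-I|\le\xi\le1/4$, then $|\mathcal K_{aa}-1|\le C\xi$ and $|\mathcal K_{ab}|\le(\mu_1^2+C\xi)|G_{ab}|$ for $a\neq b$. Moreover*
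$$\|\mathcal K(G)-I\|\le\mu_1^2\|G-I\|+C\xi\|G\|.$$

*(iii) Let $s=2$ and $|G-I|,|\tilde G-I|\le1/4$. If both steps use the same $g_i$, then*
$$\mathbb E|G^+-\tilde G^+|\le|\mathcal K(G)-\mathcal K(\tilde G)|+Cd^{-1/2}|G-\tilde G|.$$
*The laws of the next pre-activations are within $C\sqrt d\,|G-\tilde G|$ in total variation.*

*Proof.* (i) For a unit vector $w$, the function $g\mapsto w\cdot\sigma(G^{1/2}g)$ is odd and $C\|G\|^{1/2}$-Lipschitz, hence centred and sub-Gaussian. Apply Bernstein's inequality to its square, and take a union bound over a $1/4$-net of $9^s$ unit vectors.

(ii) Mehler's formula gives $\mathcal K_{ab}=\sum_{j\text{ odd}}\mu_j(q_a)\mu_j(q_b)\varrho_{ab}^j/j!$. The first term is $e_ae_bG_{ab}$ with $e_a=\mu_1(q_a)/\sqrt{q_a}=\mu_1+O(\xi)$. For $a\ne b$, the remaining terms total at most $C|G_{ab}|^3\le C\xi G_{ab}^2$. By Schur's inequality, the matrix $(G_{ab}^2)$ has norm at most $\|G\|\max_aq_a$. Finally, $\mathcal K_{aa}=V(q_a)=1+O(\xi)$.

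(iii) The square root is Lipschitz on these matrices. Each summand of $G^+-\tilde G^+$ is thus bounded by $C\|g_i\|^2|G-\tilde G|$, and a variance bound gives the first claim. The relative entropy between the two laws is at most $Ck|G-\tilde G|^2$, so Pinsker's inequality gives the second. $\square$

*Set-up for Proposition 1.* Let $\Phi(h)$ be the value of $\varphi$ at the output when $h^{(l_1+1)}=h$. This is the layer that defines $\bar F$, so $\bar\varphi=\mathbb E_g\Phi(g)$ for $g$ standard Gaussian.

For $l<L$ and a $2\times2$ matrix $G$, give the two pre-activations at layer $l+1$ i.i.d. $\mathcal N(0,G)$ rows. Let $\Psi_l(G)$ be the expected inner product of $\varphi$ at the two outputs, averaged also over the higher weights. Note that $|\Psi_l|\le1$.

In part (b), the distinct indices give $s\le2r$ trajectories, half from $H$ and half from $H'$. Their chain starts at $G^{(0)}=(R^2/d)(\Omega\oplus\Omega)$, where $\Omega$ is the Gram matrix of the distinct $\omega_{j_a}$. Each factor of the product is at most $4$ in absolute value. It therefore suffices to prove:

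**(b′)** *Except on an event of probability $\tau^{4r}$ determined by $H$, $H'$ and the layers up to $l_1$, the average of the product over $W^{(l_1+1)}$ is at most $4^r\tau^{4r}$ in absolute value.*

## Appendix B: Sigmoids

Assume $(H_1)$. All Gram matrices below have diagonal at most $Q=\max(3,\|\sigma\|_\infty^2)$.

On $(0,\infty)$, the ratio $\sigma(t)/t$ is non-increasing and tends to $0$. Hence $V$ is increasing, $V(q)/q$ is strictly decreasing, and $V'(1)=\mathbb E\,g\sigma(g)\sigma'(g)\in(0,1)$. Also $\mu_1^2<1$, since $\sigma$ is not linear.

### 1. Linear independence is rarely lost

For positive definite $G$, let $\delta_a(G)^2=1/(G^{-1})_{aa}$. This is the normalised squared distance from vector $a$ to the span of the others.

**Lemma 2.** *If $s\le d/(16\Gamma)$ and $t\ge0$, then*
$$\mathbb P\big(\delta_a(G^+)^2\le e^{-C-t}\delta_a(G)^2\big)\le e^{-cd(1+t)}.$$

*Proof.* Condition on the other pre-activations. Then $h_a=\bar h+\delta g$, where $\bar h$ is fixed, $\delta=\delta_a(G)$ and $g\sim\mathcal N(0,I_k)$. Let $\mathcal V$ be the span of the other activations. For small $w>0$, we bound the probability that $\operatorname{dist}(\sigma(h_a),\mathcal V)\le w\delta\sqrt k$.

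Define $x_0$ by $Bx_0^2=\frac12\ln(1/w)$. We discard two events. The event $\|g\|>\sqrt k/w$ has probability at most $w^k$. The event that more than $k/4$ coordinates of $h_a$ exceed $x_0$ in modulus has unconditional probability at most $2^k(2e^{-x_0^2/(2Q)})^{k/4}$.

Outside these events, the projection of $\sigma(h_a)$ on $\mathcal V$ is within $C\delta\sqrt k/w$ of the projection of $\sigma(\bar h)$. Cover this ball by $(C/w^2)^s$ balls of radius $w\delta\sqrt k$. One centre $p$ then satisfies $\|\sigma(h_a)-p\|\le2w\delta\sqrt k$. So at least $k/2$ coordinates satisfy both $|h_{a,i}|\le x_0$ and $|\sigma(h_{a,i})-p_i|\le4w\delta$.

On $[-x_0,x_0]$ we have $\sigma'\ge e^{-B}\sqrt w$. Each such coordinate therefore confines $g_i$ to an interval of length $C\sqrt w$. The conditional probability is at most $(C/w^2)^s\,2^k(C\sqrt w)^{k/2}$.

Since $s\le k/16$, the three bounds sum to at most $(Cw^b)^k$ for some $b>0$. Take $w^2=e^{-C'-t}$ with $C'$ large. $\square$

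### 2. A potential for the Gram chain

Put $u_{ab}=1-\varrho_{ab}^2$ and
$$X_1=\max_a|\ln q_a|,\qquad X_2=\max_{a\ne b}\ln(1/u_{ab}),\qquad X_3=\ln(1+\|G-I\|),$$
with $X_2=0$ if $s=1$. We consider matrices for which these quantities are finite.

**Lemma 3.** *For each $\eta_0\in(0,1/4]$ there are constants $c,C$ and, for $s\le cd$, a function $\Lambda(G)\in\{0,1,2,\dots\}$ with these properties:*

- *$\Lambda\le C(1+X_1+X_2+X_3)$;*
- *$\Lambda=0$ implies $\|G-I\|\le\eta_0$;*
- *for all integers $j\ge0$,*
$$\mathbb P\big(\Lambda(G^+)>(\Lambda(G)-1)_++j\big)\le e^{-cd(1+j)}.\tag{4}$$

*Proof.* Apply Lemma 2 to single vectors and to pairs, noting that $\delta_a^2=q_au_{ab}$ for a pair. Apply the second part of Lemma 1(i) to single vectors and to the whole matrix. A union bound gives a constant $C_*$ such that
$$\mathbb P\big(\max_i(X_i^+-X_i)>C_*+t\big)\le e^{-cd(1+t)},\qquad t\ge0.\tag{5}$$

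Set $t_3=\ln(1+\eta_0)$, and choose small constants $t_2,t_1,\zeta$ in this order. We claim that for some $c_*>0$, with probability at least $1-e^{-cd}$, the following holds for $i=1,2,3$:
$$X_j\le t_j\ \text{ for all }j<i\quad\Longrightarrow\quad X_i^+\le\max(X_i-c_*,\,t_i).\tag{6}$$

*Norms.* We have $V(q)\ge qV(Q)/Q$, so Lemma 1(i) gives $|\ln(q_a^+/V(q_a))|\le\zeta$. The monotonicity of $V$ and of $V(q)/q$ gives $|\ln V(q)|\le|\ln q|$. The gap in this inequality is bounded below when $|\ln q|\ge t_1/2$. This proves (6) for $i=1$.

*Angles.* Suppose $X_1\le t_1$. Fix a pair, put $u=u_{ab}$, and let $D$ be the distance from $\sigma(h_a)$ to the line through $\sigma(h_b)$. The conditional variances $\nu_i=\operatorname{Var}(\sigma(h_{a,i})\mid h_b)$ are i.i.d. and lie in $[0,Cu]$. Their mean is
$$\sum_j\frac{\mu_j(q_a)^2}{j!}\big(1-(1-u)^j\big)\ge u\big[1+(1-u)(1-\mu_1^2)-Ct_1\big].$$
Moreover $\mathbb E[D^2\mid h_b]\ge\sum_i\nu_i-Cu$. Given $h_b$, the distance $D$ is a $C\sqrt u$-Lipschitz function of a standard Gaussian vector. Hoeffding's inequality and Gaussian concentration give, except with probability $e^{-cd}$,
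$$u^+=\frac{D^2}{kq_a^+}\ge u\big[1+(1-u)(1-\mu_1^2)-C(t_1+\zeta)\big].$$
If $\ln(1/u)\ge t_2/2$, the bracket exceeds $1$ by a fixed amount. Otherwise $\ln(1/u^+)\le t_2$. This proves (6) for $i=2$.

*Operator norm.* Suppose $X_1\le t_1$ and $X_2\le t_2$, so that $|G-I|\le C\sqrt{t_2}$. For $y=\|G-I\|$, Lemma 1 gives
$$y^+\le\mu_1^2y+C(\sqrt{t_2}+\zeta)(1+y).$$
If $y\ge\eta_0/2$, this is at most $(1+\mu_1^2)y/2$. Otherwise it is at most $\eta_0$. This proves (6) for $i=3$.

Now put $N_i=\lceil(X_i-t_i)_+/c_*\rceil$ and $A=\lceil C_*/c_*\rceil$, and define
$$\Lambda=(A+1)^2N_1+(A+1)N_2+N_3 .$$
Suppose that (6) holds and that no $X_i$ rises by more than $C_*$. The first non-zero $N_i$ then drops by at least one, the earlier ones stay zero, and the later ones rise by at most $A$. Hence $\Lambda^+\le(\Lambda-1)_+$. This gives (4) for bounded $j$, and (5) gives it for large $j$. $\square$

For $s=2$, the map $\mathcal K$ is smooth near $I$. Its derivative there, in the coordinates $(G_{11},G_{22},G_{12})$, is $\operatorname{diag}(V'(1),V'(1),\mu_1^2)$. We fix $\eta_0$ so that $\mathcal K$ is a strict contraction for $|\cdot|$ on the set $\|G-I\|\le\eta_0$. We then fix $c_1$ so that Lemmas 2 and 3 apply to $2r$ vectors.

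### 3. Proof of Proposition 1

*Part (b′).* At the start $u_{ab}\ge4/M^2$, so $\Lambda(G^{(0)})\le C\lambda$. Take $l_1=\lceil C_1\lambda\rceil$ with $C_1$ large.

By (4), the increment $\xi=\Lambda^+-(\Lambda-1)_+$ satisfies $\mathbb E\,e^{cd\xi/2}\le2$ given the past. If $\Lambda$ does not vanish by time $l_1$, these increments sum to at least $l_1/2$. This has probability at most $2^{l_1}e^{-cdl_1/4}$.

When $\Lambda$ first vanishes, every $\delta_a^2$ is at least $1/2$. Apply the same exponential-moment argument with Lemma 2. It shows that $\ln\delta_a^2$ loses at most $Cl_1$ between that time and $l_1$, except with probability $e^{-cdl_1}$.

The smallest eigenvalue of $G$ is at least $(\sum_a\delta_a^{-2})^{-1}$. So for $C_1$ large and a suitable $C_2$,
$$G^{(l_1)}\succeq\varsigma^2I,\qquad\varsigma:=\tau^{C_2},$$
except with probability $\tau^{4d}\le\tau^{4r}$.

Let $\gamma_t=\mathcal N(0,t^2I)$. Define
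$$\tilde\Phi=\Phi-\Phi*\gamma_{\varsigma'},\qquad\varsigma':=\varsigma\tau^3 .$$
By Pinsker's inequality applied to $\gamma_\varsigma$ and $\gamma_\varsigma*\gamma_{\varsigma'}$,
$$\sup_h\|\tilde\Phi*\gamma_\varsigma(h)\|\le C\sqrt d\,\tau^6\le\tau^4 .$$

When $G^{(l_1)}\succeq\varsigma^2I$, the pre-activations at layer $l_1+1$ can be written $Y_a+\varsigma Z_a$. Here the $Z_a$ are standard Gaussian, independent of each other and of $Y$. Integrate over the $Z_a$ first. Each index occurring once contributes at most $\tau^8$, and every other factor at most $4$. There are at least $r/2$ indices of the first kind, which proves (b′).

*Part (a).* Let $q=G^{(l_1)}$ for a single Gaussian input. By (4) with $j=0$, we have $q\in[1/2,2]$ except with probability $Le^{-cd}$. Given $q$, the pre-activation $h$ is $\mathcal N(0,qI)$, and
$$\mathbb E\|\Phi*\gamma_{\varsigma'}(h)-\bar\varphi\|^2=\Psi_{l_1}(G_1)-2\Psi_{l_1}(G_2)+\Psi_{l_1}(I),\tag{7}$$
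where
$$G_1=\begin{pmatrix}q+\varsigma'^2&q\\ q&q+\varsigma'^2\end{pmatrix},\qquad G_2=\begin{pmatrix}q+\varsigma'^2&0\\0&1\end{pmatrix}.$$

The three matrices have potential at most $C\lambda$. Run the chain from any two of them, using the same $g_i$. For $C_3$ large, $l_1+C\lambda\le L/2$. By (4), both chains then stay within $\eta_0$ of $I$ from layer $\lceil L/2\rceil$ on, except with probability $2Le^{-cd}$.

While they stay there, Lemma 1(iii) contracts their expected distance by a fixed factor at each layer. Its total variation bound, applied at the last layer, shows that the two values of $\Psi_{l_1}$ differ by at most $C\sqrt d\,e^{-cL}+CLe^{-cd}$.

Since $L=C_3\lambda\le d$, this is at most $\tau^5$ for $C_3$ large. The left side of (7), averaged over $q$, is therefore at most $\tau^4$. The Cauchy–Schwarz inequality gives (a). $\square$

## Appendix C: Activations without a linear component

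Assume $(H_2)$. Then $\Phi$ is odd and $\bar\varphi=0$. Put
$$l_1=\lceil20/\varepsilon\rceil+1,\qquad\eta_1=\sqrt\eta,\qquad\rho^2=3\eta_1 .$$
For independent standard Gaussian vectors $Y,Z$, define
$$U_q(Y)=\mathbb E_Z\,\Phi\big(\sqrt q\,(\rho Y+\sqrt{1-\rho^2}\,Z)\big),\qquad\mathcal E(q)=\mathbb E_Y\|U_q(Y)\|^2 .$$
Let $\mathcal A$ be the event that $\mathcal E(q)\le\tau^8$ for all $|q-1|\le\eta_1$. It depends only on the weights above layer $l_1+1$. We take $\tilde\Phi=\mathbf 1_{\mathcal A}\Phi$.

*Part (b′).* At the start, $|G^{(0)}-I|\le2\eta$ and $\|G^{(0)}\|\le d$. Apply Lemma 1(i) with $\zeta=\eta$ to every pair and to the whole matrix, at each of the first $l_1$ layers. The total failure probability is at most $Cd^2e^{-c\eta^2d}\le\tau^{4r}$.

Outside this event, Lemma 1(ii) with $\mu_1=0$ gives
$$|G^{(l)}-I|\le C\eta,\qquad\|G^{(l+1)}-I\|\le C\eta\|G^{(l)}\| .$$
Since $\eta^{l_1-1}\le1/d$, it follows that $\|G^{(l_1)}-I\|\le C\eta\le\eta_1$.

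The correlation matrix of $G^{(l_1)}$ is then $I+J$ with $\|J\|\le\rho^2$. We may write the next pre-activations as $\sqrt{q_a}(\rho Y_a+\sqrt{1-\rho^2}Z_a)$. Here the $Z_a$ are standard Gaussian, independent of each other and of $Y$. The rows of $Y$ have covariance $I+J/\rho^2$, which lies between $0$ and $2I$.

Integrate over the $Z_a$. Each index occurring once contributes two factors of the form $\|U_{q_a}(Y_a)\|$, and every other factor is at most $4$. On $\mathcal A$, the inequality of [16] bounds the average over $Y$ by $4^r(\tau^4)^{r}$. Off $\mathcal A$ the product is zero. This proves (b′).

*Part (a).* It suffices to show $\mathbb P(\mathcal A^c)\le\tau^2$. We claim that
$$|\Psi_{l_1}(G)|\le\tau^{20}\qquad\text{whenever }|G-I|\le4\eta_1.\tag{8}$$

Assume (8). The mean of $\mathcal E(q)$ is the value of $\Psi_{l_1}$ at the matrix with diagonal $q$ and off-diagonal entry $q\rho^2$. By the total variation bound in Lemma 1(iii), $\mathcal E$ is $C\sqrt d$-Lipschitz in $q$. Markov's inequality on a grid of mesh $\tau^9$ then gives $\mathbb P(\mathcal A^c)\le\tau^{-9}\cdot2\tau^{-8}\cdot\tau^{20}\le\tau^2$.

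We now prove (8). Put $\rho_*=d^{-1/2}\ln d$, and call a quantity *negligible* if it is $O(e^{-c\ln^2d})$. By Lemma 1(i) and (ii), except with negligible probability,
$$|G^+-I|\le C|G-I|+\rho_*/2,\qquad|G^+_{12}|\le C|G-I|\,|G_{12}|+\rho_*/2 .$$
For a large constant $C_0$, define
$$\mathcal N_l=\{G:\ |G-I|\le C_0^l\eta_1,\ |G_{12}|\le\rho_*\}.$$
Up to negligible probability, the chain in (8) lies in $\mathcal N_{l_2}$ at layer $l_2=l_1+\lceil40/\varepsilon\rceil$. Likewise, one step takes $\mathcal N_l$ into $\mathcal N_{l+1}$.

Let $\alpha_l=\sup_{\mathcal N_l}|\Psi_l|$. Take $G\in\mathcal N_l$ and let $\tilde G$ be its diagonal part. Under $\tilde G$ the two pre-activations are independent and symmetric, so oddness gives $\Psi_l(\tilde G)=0$ exactly. Since $\mu_1=0$,
$$|\mathcal K(G)-\mathcal K(\tilde G)|=|\mathcal K_{12}(G)|\le C\eta_1\rho_* .$$

By Lemma 1(iii), one coupled step brings the two chains to expected distance at most $C\eta_1\rho_*$. After a second step, their laws are within $C\eta_1\ln d\le\frac12\sqrt{\eta_1}$ in total variation. Both laws are carried by $\mathcal N_{l+2}$ up to negligible mass. Integrating $\Psi_{l+2}$ against their difference gives
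$$\alpha_l\le\sqrt{\eta_1}\,\alpha_{l+2}+\text{negligible}\qquad(l+2<L).$$

Every two layers thus gain a factor $d^{-\varepsilon/80}$. Start from $\alpha_l\le1$ at the top and descend to $l_2$. This proves (8) once $L\ge CK/\varepsilon$ for a large absolute constant $C$, and completes the proof of Proposition 1. $\square$
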